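# Estimating Longitudinal Networks at the Rate of Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a longitudinal network are so sparse in time that they must be merged before nodes can be embedded. We ask what accuracy efficient algorithms can reach after merging, under any given assumption on how the network evolves. The answer is a one-dimensional testing problem. For an arbitrary class of temporal profiles and an arbitrary partition of time, the embedding error is governed by the smallest signal that a degree-$D$ statistic can detect in a single timeline with $d$ events, where $d$ is the average node degree. We lift every such statistic to an embedding algorithm that needs no initializer, eigengap or incoherence condition. We then prove a lower bound for degree-$D$ polynomial estimators that matches up to factors polynomial in $D$ and the logarithm of the problem size. For step functions, functions of bounded variation and Hölder functions, one explicit polynomial-time algorithm attains the resulting rates adaptively. These rates can be polynomially slower than the statistical ones, and unknown change points carry a polynomial computational cost of their own.

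## 1 Introduction

A longitudinal network records who interacts with whom and at what instant (Holme and Saramäki, 2012). A standard model gives each node a fixed latent vector and lets the intensity of each pair vary over time through a few temporal factors. Since at most one edge is seen at any instant, edges from different times have to be pooled. Pooling too little leaves only noise, while pooling too much cancels structure that changes over time.

Zhang and Wang (2022) studied this trade-off for a Poisson model with a low-rank, piecewise constant log-intensity. Building on Han et al. (2022) and Cai et al. (2023), they bounded the error of projected gradient descent after equally spaced and after adaptive merging. Modell et al. (2023) analyzed a spectral embedding of binned Lipschitz intensities under an eigengap condition. Romero et al. (2025) followed a spectral embedding with wavelet thresholding. These results give guarantees for particular procedures, and leave open what the best efficient procedure can achieve.

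Computation is a real constraint here, because a merged network is an order-3 tensor. Gaps between statistical and computational limits are known for unstructured tensors (Zhang and Xia, 2018; Lee and Wang, 2023). The closest result to ours concerns block models with $K$ unordered layers and constant signal strength. The method of Lei and Lin (2023) succeeds once the total degree exceeds $\sqrt K$ by a logarithmic factor, and Lei et al. (2024) proved a matching lower bound for low-degree tests. That result locates one threshold in a model without temporal structure. It does not say how the attainable error depends on such structure, which is what merging is meant to exploit.

In this paper we determine that dependence for every class of temporal profiles. Let $d$ be the average degree and $N$ the total number of edges. Up to logarithmic factors, our algorithm has squared error
$$
\{\text{squared testing radius of the class with } d\text{ events}\}+\{\text{thresholding risk of the class with }N\text{ events}\}.
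$$
The first term is the cost of embedding the nodes, and low-degree polynomials cannot improve it. With unlimited computation it can be replaced by $1/d$.

There are three main contributions. First, we turn any low-degree test for one timeline into an embedding algorithm for the network (Theorems 1 and 2). The test need only have a mean that is large relative to its null standard deviation. In general such a property does not even imply detectability; see Buckser and Wein (2026). Second, we prove the converse for every class and every partition (Theorem 3). As a consequence, any minimax lower bound for nonparametric testing is a low-degree lower bound for network estimation (Corollary 1). Third, we compute the rates for four classes (Theorem 4). In the setting of Zhang and Wang (2022), with $n$ nodes, horizon $T$ and a fixed number of change points, we obtain $1/(nT)$ up to logarithms at every horizon. This removes their transition at $T\approx n^{2/3}$.

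Section 2 describes the model and the lifting. Section 3 gives the algorithm, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\otimes$ for the Kronecker or tensor product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, and the $L^2$ norm of a function on $[0,1)$. For a function $A$ with values in $\mathbb R^{n\times n}$, let $\|A\|_n^2=n^{-2}\int_0^1\|A(t)\|_{\mathrm F}^2dt$. Positive constants $c,C$ may change between occurrences. They depend only on $r,c_\theta,c_w$ below, and in Theorem 4 also on $c_0,\beta$.

## 2 Proposed method

### 2.1 Poisson point process and temporal profiles

There are $n\ge2$ out-nodes and $n$ in-nodes, and time is rescaled to $[0,1)$. The edges from $i$ to $j$ form independent Poisson processes $y_{ij}$ with intensities
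$$
\frac dn\,e^{\theta_{ij}(t)},\qquad \theta_{ij}(t)=\mathbf u_i^\top\Sigma(t)\mathbf v_j,\qquad |\theta_{ij}(t)|\le c_\theta. \tag{1}
$$
Here $\mathbf u_i,\mathbf v_j\in\mathbb R^r$, the matrix function $\Sigma$ is measurable, and $r\ge2$ and $c_\theta\ge1$ are fixed. This contains the Tucker model of Zhang and Wang (2022), with $d=n\lambda_0T$ for their baseline intensity $\lambda_0$. We assume $d\ge1$ is known, and put $N=nd$ and $\bar\lambda=2e^{c_\theta}$.

We estimate $\Delta(t)=(e^{\theta_{ij}(t)}-1)_{ij}$. Clipping and taking logarithms gives an estimate of $\theta$ with the same error up to a constant. An *embedding* is a pair of subspaces $\widehat{\mathcal U},\widehat{\mathcal V}\subset\mathbb R^n$ of small dimension. Writing $P$ for orthogonal projectors, its error is
$$
\mathrm{Emb}=\|\Delta-P_{\widehat{\mathcal U}}\,\Delta\,P_{\widehat{\mathcal V}}\|_n^2 .
$$

The *profiles* of the network are the weighted aggregates
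$$
\Delta_{a,b}(t)=n^{-1}a^\top\Delta(t)b,\qquad \|a\|,\|b\|\le1 .
$$
A *class* is any nonempty set $\mathcal W$ of measurable functions $[0,1)\to[-\frac12,\frac12]$ that is closed under multiplication by scalars in $[-1,1]$. It need not be convex, and it may depend on $n$ and $d$. For a fixed $c_w\ge1$, let $\mathcal F(\mathcal W)$ be the set of networks (1) whose profiles all lie in $c_w\mathcal W$.

Since $n^{-1}\sum_{ij}|a_ib_j|\le1$, the profiles inherit common change points, a bound on total variation, or a Hölder condition from the functions $\theta_{ij}$.

### 2.2 Merging and testing a single timeline

Let $\tau$ be a partition of $[0,1)$ into intervals $I_1,\dots,I_L$ of positive length. For a function $w$, define $w_\tau\in\mathbb R^L$ by $(w_\tau)_l=|I_l|^{-1/2}\int_{I_l}w$. This identifies the step functions on $\tau$ isometrically with $\mathbb R^L$.

A *timeline of size $m$* is a Poisson process with intensity $m(1+w)$, observed through its counts on $\tau$. Consider testing $w=0$ against $\{w\in\mathcal W:\|w\|\ge\epsilon\}$. The classical squared testing radius $\mathsf{Test}(m)$ is the infimum of those $\epsilon^2$ for which some test has both error probabilities at most $1/4$ (Ingster and Suslina, 2003).

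A *kernel of order $p$* is a symmetric tensor $F\in(\mathbb R^L)^{\otimes p}$ with $\|F\|_{\mathrm F}\le1$. Write $F[w]=\langle F,w_\tau^{\otimes p}\rangle$. Applying $F$ to the standardized counts of $p$ independent timelines gives a statistic with mean $m^{p/2}F[w]$ and null variance at most one. For even $D\ge2$ we therefore define
$$
\mathsf{Test}_D(m)=\inf\Big\{\epsilon^2:\ \text{some kernel $F$ of order $D$ has } m^{D/2}F[w]\ge1\text{ for all }w\in\mathcal W\text{ with }\|w\|\ge\epsilon\Big\}. \tag{2}
$$
Both radii depend on $\mathcal W$ and $\tau$ only. Neither involves a network.

### 2.3 Lifting a test to the network

Assign each edge uniformly at random to one of $S$ groups, with $S$ specified below. The groups are independent copies of the network with degree $d/S$. If $n_{ijl}$ counts the edges of one copy from $i$ to $j$ during $I_l$, define $Y_l\in\mathbb R^{n\times n}$ by
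$$
(Y_l)_{ij}=\frac{n_{ijl}-d|I_l|/(nS)}{\sqrt{\bar\lambda d|I_l|/S}} .
$$
All these entries are independent. With $B_l=\mathbb EY_l$ and $\nu=d/(\bar\lambda S)$,
$$
\operatorname{Var}(Y_l)_{ij}\le 1/n,\qquad (a^\top B_lb)_{l\le L}=\sqrt\nu\,(\Delta_{a,b})_\tau . \tag{3}
$$

Let $\mathcal K$ be a nonempty finite set of kernels with orders between $1$ and $D$. Consider triples $\alpha=(F,k,h)$, where $F\in\mathcal K$ has order $p$, $k,h\ge0$ and $k+h\le p$. For $\mathbf l\in[L]^k$, let $F^h_{\mathbf l}$ be the $L^h\times L^{p-k-h}$ matrix obtained by fixing the first $k$ indices of $F$ at $\mathbf l$. Given an orthogonal projector $Q$ and $k$ independent copies, the *lifted matrix* is
$$
\widehat M_\alpha=\sum_{\mathbf l\in[L]^k}QY^{(1)}_{l_1}\otimes\cdots\otimes QY^{(k)}_{l_k}\otimes F^h_{\mathbf l},\qquad M_\alpha=\mathbb E\widehat M_\alpha . \tag{4}
$$
If $Qa=a$, then (3) gives
$$
(a^{\otimes p})^\top M_{(F,p,0)}\,b^{\otimes p}=\nu^{p/2}F[\Delta_{a,b}]. \tag{5}
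$$

Thus a single detectable profile makes $M_{(F,p,0)}$ large, whatever the other profiles do. However, (2) says nothing about variances under the alternative, so the noise in $\widehat M_{(F,p,0)}$ may be larger still. The key observation is that this noise is controlled by the means $M_\alpha$ with smaller $k$. If the noise is large at one order, the signal is large at a lower order. Searching over all triples therefore finds a lifted matrix whose signal dominates its noise.

## 3 Computation

Put $\ell=D\log(eDLN|\mathcal K|)$ and $\xi=(2\bar\lambda N)^{-D-3}$. Let $g_0$ be the least positive integer with $e^{c_\theta}c_\theta^{g_0+1}/(g_0+1)!\le\xi$, so that $g_0\le C\ell$. With a sufficiently large constant $C_1$, set
$$
\begin{gathered}
R=(g_0+1)^r,\quad s_0=\lceil3D\log(2nL)\rceil,\quad J=\lceil R\log(1+\bar\lambda d)\rceil,\quad q=\lceil C_1\ell\rceil,\\
\eta=\frac1{400\sqrt{R+s_0}},\quad \gamma=\frac{\sqrt{2D(R+1)}}{\eta},\quad S=2JqD(2s_0+1)+q .
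\end{gathered}
$$
All of $R,s_0,J,q,1/\eta,\gamma,S$ are at most $\ell^C$.

Given $q$ points in a Euclidean space, draw around each the smallest closed ball containing more than half of them. Their *median* is a point whose ball has least radius.

**Algorithm 1 (Estimation by lifted tests).** The inputs are the edges, $\tau$, $\mathcal K$, an orthonormal basis $\Psi$ of $\mathbb R^L$, and $(d,r,c_\theta)$.

1. Split the edges into $S$ copies and set $Q=I_n$.
2. Repeat the following round $J$ times.
   - (a) For every $\alpha$ with $k\ge1$, run $q$ independent chains $X_0=I$, $X_s=(\widehat M'_\alpha)^\top\widehat M_\alpha X_{s-1}$ for $s\le s_0$. Each step uses two new independent draws of (4). Every pair $(\alpha,X_s/\|X_s\|_{\mathrm F})$ with $0\le s<s_0$ and $X_s\neq0$ is a *candidate*.
   - (b) For each candidate $(\alpha,X)$, let $H$ be the median of $q$ new independent draws of $\widehat M_\alpha X$. Keep the candidate that maximizes $\gamma^{-k}\|H\|_{\mathrm F}$.
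   - (c) If $H\ne0$, reshape it into a matrix whose $n$ rows correspond to the first out-node index. Let $x$ be its top left singular vector, and replace $Q$ by $Q-xx^\top$.
3. Set $\widehat{\mathcal U}=\ker Q$. Restart from $Q=I_n$ with the transposed matrices $Y_l^\top$ to obtain $\widehat{\mathcal V}$.
4. Let $a,b$ range over orthonormal bases of $\widehat{\mathcal U},\widehat{\mathcal V}$, and $\psi$ over $\Psi$. Let $\hat c_{ab\psi}$ be the median of $\nu^{-1/2}\sum_l\psi_l\,a^\top Y_lb$ over the last $q$ copies. With $\delta=6/\sqrt{n\nu}$, return
$$
\widehat\Delta(t)=n\sum_{a,b,\psi}\hat c_{ab\psi}\,\mathbf 1\{|\hat c_{ab\psi}|>2\delta\}\,\psi(t)\,ab^\top .
$$

Different triples in (a) share their copies, as do different candidates in (b). A round therefore uses at most $qD(2s_0+1)$ copies. The vector $x$ lies in the range of $Q$, so $Q$ remains a projector. After the edges are read, the cost is polynomial in $(nL)^D$, $|\mathcal K|$ and $\ell$.

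**Remark 1.** Several ingredients are borrowed. Power iteration with fresh samples was used for planted problems by Feldman et al. (2015). Matrices indexed by tuples of nodes appear in the Kikuchi hierarchy (Wein et al., 2019). The median is that of Hsu and Sabato (2016). Thresholding after embedding follows Romero et al. (2025) and Donoho and Johnstone (1994). The new element is the lifting of an arbitrary kernel together with the search over its partial contractions.

## 4 Theory

### 4.1 An error bound for the lifted algorithm

The size of the largest profile that escapes every kernel at level $z$ is
$$
\omega(z)=\sup\big\{\|w\|^2:\ w\in\mathcal W,\ |F[w]|\le z^{p/2}\text{ for every }F\in\mathcal K\text{, where $p$ is the order of $F$}\big\}.
$$
The ideal thresholding risk in the basis $\Psi$ is
$$
\mathsf{Est}(N)=\sup_{w\in\mathcal W}\Big\{\sum_{\psi\in\Psi}\min\big(\langle w_\tau,\psi\rangle^2,1/N\big)+\|w\|^2-\|w_\tau\|^2\Big\}.
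$$

**Theorem 1.** *The subspaces returned by Algorithm 1 have dimension at most $\ell^C$. For every class $\mathcal W$ and every network in $\mathcal F(\mathcal W)$, with probability at least $1-N^{-2}$,*
$$
\mathrm{Emb}\le\ell^C\omega(\ell^C/d)+N^{-2},\qquad \|\widehat\Delta-\Delta\|_n^2\le\mathrm{Emb}+\ell^C\,\mathsf{Est}(N).
$$

The algorithm does not take $\mathcal W$ as an input. The theorem also places no lower bound on the intensity in a merged interval, so most of the $L$ snapshots may be empty. This is possible because the proof uses the noise only through the second moments in (3).

### 4.2 Error analysis for an arbitrary class

In this subsection the class $\mathcal W$, the partition $\tau$ and the even integer $D\ge2$ are arbitrary. The next two theorems are our main result.

**Theorem 2 (Upper bound).** *There is a kernel $F$ of order $D$, not depending on the data, such that Algorithm 1 with $\mathcal K=\{F\}$ has the following property. For every network in $\mathcal F(\mathcal W)$, with probability at least $1-N^{-2}$,*
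$$
\mathrm{Emb}\le\ell^C\,\mathsf{Test}_D(d/\ell^C)+2N^{-2}.
$$

For the converse we use the low-degree framework (Hopkins and Steurer, 2017; Kunisky et al., 2022; Schramm and Wein, 2022). A *degree-$D$ statistic* is a polynomial of degree at most $D$ in the merged counts $y_{ij}(I_l)$. Its coefficients may be scalars, matrices or matrix functions. The subscript $0$ refers to the network with $\Delta=0$.

**Theorem 3 (Lower bound).** *Let $0<\epsilon^2<\mathsf{Test}_D(100Dd)$. There is a prior $\pi$ on $\mathcal F(\mathcal W)$, under which $\|\Delta\|_n=\epsilon$ surely, such that:*

*(a) every real degree-$D$ statistic $f$ has $|\mathbb E_\pi f-\mathbb E_0f|\le\frac1{10}\sqrt{\operatorname{Var}_0f}$;*

*(b) every degree-$D$ estimator has $\mathbb E_\pi\|\widehat\Delta-\Delta\|_n^2\ge(1-22/n)\,\epsilon^2$;*

*(c) every degree-$D$ matrix statistic $\widehat P$ with $\mathbb E_\pi\|\widehat P\|_{\mathrm F}^2\le n/400$ has $\mathbb E_\pi\|\Delta-\widehat P\Delta\|_n^2\ge\epsilon^2/2$.*

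Part (b) says that a degree-$D$ estimator is essentially no better than zero, even if it knows the prior and the signal strength. Part (c) is the corresponding statement for embeddings, since a projector of rank $J$ has squared Frobenius norm $J$.

**Remark 2.** The two theorems involve the same function $\mathsf{Test}_D$. They differ by factors $\ell^C$ in its argument and its value. When $L$ and $d$ are polynomial in $n$, the algorithm takes polynomial time for fixed $D$, and quasi-polynomial time for polylogarithmic $D$. Both theorems hold for each partition, which gives a general rule for merging: *a partition is as good for embedding a network of degree $d$ as it is for testing one timeline of size $d$.*

The next proposition removes polynomials from the hypothesis of Theorem 3.

**Proposition 1.** *For every $m>0$, $\mathsf{Test}(64D^2m)\le\mathsf{Test}_D(m)$.*

**Corollary 1.** *The conclusions of Theorem 3 hold whenever $0<\epsilon^2<\mathsf{Test}(6400D^3d)$.*

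Thus a family of profiles that is statistically undetectable at about the sample size of one node is out of reach of low-degree methods in the whole network, although the network has $n$ times as many events.

### 4.3 Error analysis based on adaptive merging

We now make one explicit choice of inputs. Let $\tau$ consist of $L=2^{j_0}$ equal intervals, with $L$ the least power of two that is at least $N^2$. Let $\Psi$ be the Haar basis. Let $\Pi_j$ be the projector onto step functions with $2^j$ equal intervals, and take
$$
\mathcal K=\Psi\cup\{2^{-j/2}\Pi_j:0\le j\le j_0\}. \tag{6}
$$
The order-2 kernels merge evenly at each scale, and the order-1 kernels look for isolated changes. The output is piecewise constant on a partition chosen by the data.

| Class (always $\lvert w\rvert\le1/2$) | Embedding rate $\mathsf a$ | Temporal rate $\mathsf b$ |
|---|---|---|
| (i) At most $K$ constant pieces, each of length at least $c_0/K$ | $\sqrt K/d$ | $K/N$ |
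| (ii) At most $K$ constant pieces | $\min\{K/d,\ (K/d^2)^{1/3}\}$ | $K/N$ |
| (iii) Total variation at most $1$ | $d^{-3/4}$ | $N^{-2/3}$ |
| (iv) $\lvert w(t)-w(t')\rvert\le\lvert t-t'\rvert^\beta$ | $d^{-4\beta/(4\beta+1)}$ | $N^{-2\beta/(2\beta+1)}$ |

*Table 1: Rates for four classes, each capped at $1$. Here $K\ge3$ is arbitrary, and $c_0,\beta\in(0,1]$ are fixed.*

**Theorem 4 (Adaptive rates).** *For each class in Table 1, the following hold.*

*(a) Algorithm 1 with (6) runs in time polynomial in $N$. For every network in $\mathcal F(\mathcal W)$, with probability at least $1-N^{-2}$,*
$$
\mathrm{Emb}\le\mathsf a\log^C(eN),\qquad\|\widehat\Delta-\Delta\|_n^2\le(\mathsf a+\mathsf b)\log^C(eN).
$$

*(b) For every partition and every even $D$, the conclusions of Theorem 3 hold with $\epsilon^2=c\,\mathsf a/D^3$.*

*(c) Every estimator has worst-case mean squared error at least $c\,\mathsf b$ over $\mathcal F(\mathcal W)$. An estimator based on exhaustive search has squared error at most $(1/d+\mathsf b)\log^C(eN)$ with probability at least $1-N^{-2}$.*

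The embedding rate in row (iv) is Ingster's testing rate. The exponent in row (iii) is the value, at $s=p=1$, of the Besov testing exponent of Lepski and Spokoiny (1999).

**Remark 3.** Take $K=d\le n$ and ignore logarithms. Exhaustive search has error $d^{-1}$ in both rows (i) and (ii). The efficient rate is $d^{-1/2}$ for pieces of comparable length and $d^{-1/3}$ for arbitrary pieces. If the change points were known, Theorem 1 with that partition and the kernel $K^{-1/2}I$ would give $d^{-1/2}$ for any spacing. Not knowing the change points is therefore nearly free statistically, but costs a polynomial factor in the low-degree model.

**Remark 4.** For fixed $\lambda_0$ and $K$, and up to logarithms, Zhang and Wang (2022) obtain $1/(nT)+1/T^2$ when $T\gg n^{2/3}$ and $1/(n\sqrt T)$ when $\log(nT)\ll T\lesssim n^{2/3}$. Theorem 4 gives $1/(nT)$ whenever $n\lambda_0T\ge1$, with no condition on spacings, jump sizes or the singular values of the core. This is a polynomial improvement for $n^{c}\le T\le n^{1-c}$, and it also covers horizons $T\lesssim\log n$. For $T$ well above $n$, their bound has fewer logarithmic factors.

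**Remark 5.** The two terms call for different amounts of merging. In row (iv), the proof uses $d^{2/(4\beta+1)}$ intervals to embed the nodes and $N^{1/(2\beta+1)}$ intervals to estimate the temporal factors.

## 5 Discussion

We have shown that efficient embedding of a longitudinal network is governed by signal detection in a single timeline, whatever temporal structure is assumed. Finding the rate for a new temporal model thus becomes a one-dimensional problem.

The results have three limits. First, Theorem 3 is unconditional, but it concerns polynomial statistics. Such bounds are standard evidence of hardness, although they do not extend to all efficient algorithms in every problem (Mao, 2026), and we claim no such extension. Second, the kernel in Theorem 2 is computed in advance from $\mathcal W$, and that cost is not counted. The kernels in Theorem 4 are explicit. Third, we have not optimized the logarithmic factors or the running time, and we report no numerical experiments.

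## Appendix A: Proofs of Theorems 1 and 2

We use one fact about medians. Suppose $q$ independent points have a common mean $z$ and mean squared distance at most $v^2$ from it. Then
$$
\Pr(\|\text{median}-z\|>6v)\le e^{-q/8}. \tag{7}
$$
Indeed, by Markov's and Hoeffding's inequalities, more than half of the points lie within $2v$ of $z$ except with that probability. The ball of the median then has radius at most $4v$ and contains one of those points.

### A.1 Reduction to exact low rank

We approximate the link by a polynomial, as in Xu (2018). Let $\Delta^\circ_{ij}=\sum_{s=1}^{g_0}\theta_{ij}^s/s!$. Then $|\Delta_{ij}-\Delta^\circ_{ij}|\le\xi$ and $0\le1+\Delta_{ij}^\circ\le\bar\lambda$.

Each entry $\Delta^\circ_{ij}(t)$ is a polynomial of degree at most $g_0$ in $\mathbf u_i$, and also in $\mathbf v_j$. Hence the columns of all $\Delta^\circ(t)$ lie in one space $\mathcal U$ and the rows in one space $\mathcal V$, both of dimension at most $R$.

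The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. Replacing $\Delta$ by $\Delta^\circ$ therefore changes any probability by at most $N\xi\le N^{-2}/4$. In Sections A.2 and A.3 the data come from $\Delta^\circ$, so (3) and (5) hold with $\Delta^\circ$.

### A.2 One round

Condition on the earlier rounds, so that $Q$ is fixed. Define
$$
\Gamma=\max_{\alpha=(F,k,h)}\gamma^{-k}\|M_\alpha\|,
$$
where $k=0$ is allowed. Triples with $k=0$ have $\|M_\alpha\|\le1$. So if $\Gamma>1$, every maximizer has $k\ge1$.

Put $W_1=I+(\sqrt n-1)P_{Q\mathcal U}$ and $W_2=I+(\sqrt n-1)P_{\mathcal V}$. For a given triple, let $\mathbf W_i=W_i^{\otimes k}\otimes I$, with an identity of the appropriate size.

**Lemma 1.** *Let $k\ge1$. The matrices $\widehat M_\alpha$ and $\mathbf W_1\widehat M_\alpha\mathbf W_2^{-1}$ have mean $M_\alpha$. The matrices $\widehat M_\alpha^\top$ and $\mathbf W_2\widehat M_\alpha^\top\mathbf W_1^{-1}$ have mean $M_\alpha^\top$. If $G$ is any of these four and $X$ is a fixed matrix, then*
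$$
\mathbb E\|(G-\mathbb EG)X\|_{\mathrm F}^2\le(\eta\Gamma\gamma^k)^2\|X\|_{\mathrm F}^2 .
$$

*Proof.* The means follow from $W_1QB_lW_2^{-1}=QB_l$ and $W_2(QB_l)^\top W_1^{-1}=(QB_l)^\top$.

Each random Kronecker factor of $G$ equals its mean plus $AZ_lA'$, where $Z_l$ is $Y_l-B_l$ or its transpose. In the four cases, $(A,A')$ is $(Q,I)$, $(W_1Q,W_2^{-1})$, $(I,Q)$ and $(W_2,QW_1^{-1})$. In every case $\|A\|_{\mathrm F}^2\le(R+1)n$ and $\|A'\|\le1$.

Expand $G-\mathbb EG$ according to the nonempty set of positions that carry noise. After permuting factors, a set of size $u$ contributes
$$
\sum_{\mathbf i,\mathbf j\in[n]^u}\ \sum_{\mathbf l\in[L]^u}\Big(\prod_{s=1}^u(Z^{(s)}_{l_s})_{i_sj_s}\Big)\,\big(A^{\otimes u}e_{\mathbf i}e_{\mathbf j}^\top A'^{\otimes u}\big)\otimes C_{\mathbf l}.
$$
Here $e_{\mathbf i}$ are standard basis vectors, and the deterministic matrix $C_{\mathbf l}$ collects the kernel and the other $k-u$ factors. Since $F$ is symmetric, stacking the $C_{\mathbf l}$ vertically gives, up to permutations, $M_{(F,k-u,h+u)}$ in the first two cases and $M_{(F,k-u,h)}^\top$ in the last two. Hence $\|\sum_{\mathbf l}C_{\mathbf l}^\top C_{\mathbf l}\|\le(\Gamma\gamma^{k-u})^2$.

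The scalar products in the display have variance at most $n^{-u}$. They are uncorrelated across indices and across sets of positions. So each set of size $u$ adds to $\mathbb E\|(G-\mathbb EG)X\|_{\mathrm F}^2$ at most
$$
n^{-u}\|A\|_{\mathrm F}^{2u}\sum_{\mathbf l}\|(A'^{\otimes u}\otimes C_{\mathbf l})X\|_{\mathrm F}^2\le(R+1)^u(\Gamma\gamma^{k-u})^2\|X\|_{\mathrm F}^2 .
$$
The sum over sets is $(\Gamma\gamma^k)^2\{(1+(R+1)/\gamma^2)^k-1\}\|X\|_{\mathrm F}^2$. The term in braces is at most $2D(R+1)/\gamma^2=\eta^2$. ∎

**Lemma 2.** *Suppose $\Gamma>1$. Let $\alpha$ be a maximizer, and put $M=M_\alpha$ and $\sigma=\|M\|=\Gamma\gamma^k$. With probability at least $1/2$, a chain for $\alpha$ has some $s<s_0$ with $\|MX_s\|_{\mathrm F}>\frac\sigma4\|X_s\|_{\mathrm F}$.*

*Proof.* Let $z$ be a top right singular vector of $M$, and let $\zeta=z^\top X_{s_0}z$. Then $\mathbb E\zeta=\sigma^{2s_0}$. Because $z$ lies in the row space of $M$, it is an eigenvector of the symmetric matrix $\mathbf W_2$. Hence $\zeta=z^\top\mathbf W_2X_{s_0}\mathbf W_2^{-1}z$.

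The matrix $\mathbf W_2X_{s_0}\mathbf W_2^{-1}$ is a product of $2s_0$ independent conjugated matrices from Lemma 1. Each satisfies $\mathbb E\|Gy\|^2\le(1+\eta^2)\sigma^2\|y\|^2$ for fixed $y$. Therefore
$$
\operatorname{Var}\zeta\le\sigma^{4s_0}\{(1+\eta^2)^{2s_0}-1\}\le4s_0\eta^2\sigma^{4s_0}.
$$
By Chebyshev's inequality, $\|X_{s_0}\|_{\mathrm F}\ge\sigma^{2s_0}/2$ except with probability $16s_0\eta^2$.

Next consider the $2s_0$ multiplications in the chain itself. By Lemma 1 and Markov's inequality, the noise term of each has Frobenius norm at most $\sigma/4$ times that of its input, except with total probability $32s_0\eta^2$. Since $48s_0\eta^2\le1/2$, both events hold with probability at least $1/2$.

Suppose both hold and the conclusion fails. Then $\|X_{s+1}\|_{\mathrm F}\le\frac{5\sigma}4\cdot\frac\sigma2\|X_s\|_{\mathrm F}$ for all $s<s_0$. By the choice of $s_0$,
$$
\|X_{s_0}\|_{\mathrm F}\le(5/8)^{s_0}(nL)^{D/2}\sigma^{2s_0}<\sigma^{2s_0}/2,
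$$
which is a contradiction. ∎

**Lemma 3.** *Let $\mathbf B=[QB_1,\dots,QB_L]\in\mathbb R^{n\times nL}$, and suppose $\Gamma>1$. Except with probability $p_0=2^{-q}+|\mathcal K|D^2s_0q\,e^{-q/8}$, the round produces a unit vector $x$ with $x^\top(I+\mathbf B\mathbf B^\top)^{-1}x\le1/4$.*

*Proof.* There are at most $|\mathcal K|D^2s_0q$ candidates. By Lemma 1, Lemma 2 and (7), two things hold except with probability $p_0$. Every candidate has $\|H-M_\alpha X\|_{\mathrm F}\le6\eta\Gamma\gamma^k$, and some candidate has $\|M_\alpha X\|_{\mathrm F}\ge\Gamma\gamma^k/4$. The selected candidate then satisfies $\gamma^{-k}\|H\|_{\mathrm F}\ge(1/4-6\eta)\Gamma\ge\Gamma/8$.

For the selected candidate write $M_\alpha=\sum_lQB_l\otimes C_l$. The $C_l$ stack to $M_{(F,k-1,h+1)}$, so $\sum_l\|(I\otimes C_l)X\|_{\mathrm F}^2\le(\Gamma\gamma^{k-1})^2$. Let $\bar H$ be $H/(\Gamma\gamma^k)$, reshaped as in step (c). Since $M_\alpha X=\sum_l(QB_l\otimes I)(I\otimes C_l)X$, we obtain
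$$
\bar H=\mathbf BZ+E,\qquad\|Z\|_{\mathrm F}\le1/\gamma\le\eta,\quad\|E\|_{\mathrm F}\le6\eta,\quad\|\bar H\|_{\mathrm F}\ge1/8 .
$$
The matrix $\mathbf BZ$ has rank at most $R$, and so
$$
\|\bar H\|\ge(1/8-6\eta)/\sqrt R-6\eta\ge38\eta .
$$
Now $x=\bar Hy/\|\bar H\|$ for a unit vector $y$. Thus $x=e+\mathbf Bz$ with $\|e\|^2+\|z\|^2\le37/38^2<1/4$. For $A=[I,\mathbf B]$, the matrix $A^\top(AA^\top)^{-1}A$ is an orthogonal projector. Hence $x^\top(AA^\top)^{-1}x\le\|e\|^2+\|z\|^2$. ∎

### A.3 All rounds

Define $\Phi(Q)=\det\big(I+Q\sum_lB_lB_l^\top Q\big)\ge1$. The sum has rank at most $R$ and trace at most $\nu\|\Delta^\circ\|_n^2\le\bar\lambda d$. Hence $\Phi(I)\le(1+\bar\lambda d)^R<4^J$.

The number $\Phi(Q-xx^\top)$ is the determinant of the compression of $I+\mathbf B\mathbf B^\top$ to $x^\perp$. By Cramer's rule,
$$
\Phi(Q-xx^\top)=\Phi(Q)\;x^\top(I+\mathbf B\mathbf B^\top)^{-1}x .
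$$
By Lemma 3, except with probability $Jp_0$, every round that starts with $\Gamma>1$ divides $\Phi$ by at least four. This cannot happen $J$ times, so some round starts with $\Gamma\le1$.

The projector $Q$ of that round fixes every $a\perp\widehat{\mathcal U}$. By (5), every $F\in\mathcal K$ of order $p$ then satisfies
$$
|F[\Delta^\circ_{a,b}]|\le(\gamma^2/\nu)^{p/2}\qquad\text{whenever }\|a\|,\|b\|\le1\text{ and }a\perp\widehat{\mathcal U}. \tag{8}
$$
The same argument applies when $b\perp\widehat{\mathcal V}$. For large $C_1$, the total failure probability is $2Jp_0\le N^{-2}/4$.

### A.4 Proof of Theorem 1

Return to data generated from $\Delta$. Both versions of (8) hold with probability at least $1-N^{-2}/2$. Moreover,
$$
|F[\Delta_{a,b}]-F[\Delta^\circ_{a,b}]|\le p\bar\lambda^{p-1}\xi\le d^{-p/2}.
$$
Put $z=4\gamma^2/\nu\le\ell^C/d$. If $a\perp\widehat{\mathcal U}$ or $b\perp\widehat{\mathcal V}$, it follows that $|F[\Delta_{a,b}]|\le z^{p/2}$ for every $F\in\mathcal K$. Since $\Delta_{a,b}/c_w\in\mathcal W$, this gives $\|\Delta_{a,b}\|^2\le c_w^2\omega(z)$.

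Let $Q_1=I-P_{\widehat{\mathcal U}}$ and $Q_2=I-P_{\widehat{\mathcal V}}$, so that $\mathrm{Emb}\le\|Q_1\Delta\|_n^2+\|\Delta Q_2\|_n^2$. Project $Q_1\Delta$ onto the matrix functions with columns in $Q_1\mathcal U$ and rows in $\mathcal V$. This space contains $Q_1\Delta^\circ$, so the residual has norm at most $\xi$. The projection has squared norm $\sum_{a,b}\|\Delta_{a,b}\|^2$, where $a,b$ range over orthonormal bases of $Q_1\mathcal U$ and $\mathcal V$. Treating $\Delta Q_2$ in the same way,
$$
\mathrm{Emb}\le2R^2c_w^2\,\omega(z)+2\xi^2 .
$$

In step 4, each copy gives an unbiased estimate of $c_{ab\psi}=\langle(\Delta_{a,b})_\tau,\psi\rangle$ with variance at most $1/(n\nu)$. By (7), all medians are within $\delta$ of their targets except with probability $J^2Le^{-q/8}\le N^{-2}/2$. Each thresholded coefficient then has error at most $3\min(|c_{ab\psi}|,\delta)$. By orthogonality,
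$$
\|\widehat\Delta-\Delta\|_n^2\le\mathrm{Emb}+\sum_{a,b}\Big\{9\sum_\psi\min(c_{ab\psi}^2,\delta^2)+\|\Delta_{a,b}\|^2-\|(\Delta_{a,b})_\tau\|^2\Big\}.
$$
There are at most $J^2$ pairs $(a,b)$, and $\delta^2\le\ell^C/N$. So the sum is at most $\ell^C\mathsf{Est}(N)$. ∎

### A.5 Proof of Theorem 2

Let $C$ be the constant of Theorem 1, take $|\mathcal K|=1$, and put $m=d/(2\ell^C)$. Choose a kernel $F$ as in (2) with $\epsilon^2\le\mathsf{Test}_D(m)+\ell^{-C}N^{-2}$. Every $w\in\mathcal W$ with $\|w\|\ge\epsilon$ has $F[w]\ge m^{-D/2}>(\ell^C/d)^{D/2}$. Hence $\omega(\ell^C/d)\le\epsilon^2$. Theorem 1 gives the claim after enlarging $C$, since $\mathsf{Test}_D$ is nonincreasing. ∎

## Appendix B: Proofs of Theorem 3 and Proposition 1

### B.1 Proof of Theorem 3

Put $m=100Dd$. Primes denote independent copies.

*Step 1: the prior.* The set $\mathcal W_\epsilon=\{w\in\mathcal W:\|w\|=\epsilon\}$ is nonempty, since otherwise the condition in (2) would be vacuous at $\epsilon$. Let $z$ be the point of least norm in the closed convex hull of $\{w_\tau^{\otimes D}:w\in\mathcal W_\epsilon\}$.

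Suppose $\|z\|_{\mathrm F}\ge m^{-D/2}$. Then the kernel $F=z/\|z\|_{\mathrm F}$ has $F[w]\ge m^{-D/2}$ on $\mathcal W_\epsilon$, and by scaling on all $w\in\mathcal W$ of larger norm. This contradicts $\epsilon^2<\mathsf{Test}_D(m)$. So some finitely supported distribution on $\mathcal W_\epsilon$ satisfies
$$
\mathbb E\langle w_\tau,w'_\tau\rangle^D=\|\mathbb Ew_\tau^{\otimes D}\|_{\mathrm F}^2\le m^{-D}.
$$
Since $D$ is even, $\mathbb E|\langle w_\tau,w_\tau'\rangle|^k\le m^{-k}$ for all $k\le D$.

Draw $w$ from this distribution, draw $u,v$ uniformly from $\{\pm1\}^n$, all independently, and set $\Delta(t)=w(t)uv^\top$. Then
$$
\theta_{ij}=\tfrac12\log(1-w^2)+u_iv_j\operatorname{artanh}w .
$$
This has the form (1) with rank two and $|\theta_{ij}|\le\log2$. Every profile is a multiple of $w$ by a scalar in $[-1,1]$. So the network lies in $\mathcal F(\mathcal W)$, and $\|\Delta\|_n=\epsilon$.

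The count $y_{ij}(I_l)$ has mean $\mu_{ijl}=\mu^0_{l}+\sqrt{\mu^0_{l}}\,X_{ijl}$, where $\mu^0_{l}=d|I_l|/n$ and $X=\sqrt{d/n}\;u\otimes v\otimes w_\tau$. Note that $\mu_{ijl}\ge\mu_l^0/2$. With $\rho_1=\langle u,u'\rangle/\sqrt n$ and $\rho_2=\langle v,v'\rangle/\sqrt n$,
$$
\langle X,X'\rangle=d\rho_1\rho_2\langle w_\tau,w_\tau'\rangle .
$$
Khintchine's inequality gives $\mathbb E|\rho_i|^k\le k^{k/2}$. Put $A_k=\mathbb EX^{\otimes k}/k!$. Using $k^k\le e^kk!$, we get
$$
k!\,\|A_k\|_{\mathrm F}^2=\mathbb E\langle X,X'\rangle^k/k!\le(ed/m)^k\qquad(k\le D). \tag{9}
$$

*Step 2: an isometry.* Let $f$ be a degree-$D$ statistic with values in a Hilbert space. Then $\varphi=\mathbb E[f\mid X]$ is a polynomial of degree at most $D$ in $\mu$, and hence in $X$. Parseval's identity for Charlier polynomials, a special case of the Fock space isometry (Last and Penrose, 2011), states that
$$
\mathbb E[\|f\|^2\mid X]=\sum_\kappa\frac{\mu^\kappa}{\kappa!}\|\partial_\mu^\kappa\varphi\|^2,
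$$
where $\kappa$ ranges over multi-indices. Let $\nabla$ denote differentiation in $X$. The bound $\mu\ge\mu^0/2$ and Jensen's inequality give
$$
\mathbb E_\pi\|f\|^2\ge\sum_{k=0}^D\frac{\|\mathbb E\nabla^k\varphi(X)\|_{\mathrm F}^2}{2^kk!}. \tag{10}
$$

For real $f$, the same identity at $X=0$ gives $\operatorname{Var}_0f=\sum_{k\ge1}\|\nabla^k\varphi(0)\|_{\mathrm F}^2/k!$. Taylor's formula gives $\mathbb E_\pi f-\mathbb E_0f=\sum_{k\ge1}\langle A_k,\nabla^k\varphi(0)\rangle$. Since $A_1=0$ and $\sum_{k\ge2}(e/200)^k<1/100$, part (a) follows from (9) and the Cauchy–Schwarz inequality.

*Step 3: correlation with the target.* We adapt the cumulant method of Schramm and Wein (2022). Let $x$ be either $\Delta/\epsilon$ with the norm $\|\cdot\|_n$, or $uu^\top/n$ with the Frobenius norm. In both cases $|\langle x,x'\rangle|\le(\rho_1^2+\rho_2^2)/n$.

Put $A_k^x=\mathbb E[x\otimes X^{\otimes k}]/k!$ and $\delta_0^2=2ed/m$. Since $(k+2)^{k/2}\le ek^{k/2}$ and $k+2\le2^{k+1}$,
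$$
\|A_k^x\|_{\mathrm F}^2=\frac{\mathbb E[\langle x,x'\rangle\langle X,X'\rangle^k]}{k!^2}\le\frac{2(k+2)^{k/2+1}k^{k/2}}{n\,k!^2}\Big(\frac dm\Big)^k\le\frac{11}n\,\delta_0^{2k}\qquad(k\le D).
$$
Define tensors $G_0,\dots,G_D$ recursively by $A_k^x=\sum_{j=0}^kG_j\otimes A_{k-j}$, which is possible because $A_0=1$. By (9), $\|A_k\|_{\mathrm F}\le\delta_0^k$. Induction then gives $\|G_k\|_{\mathrm F}\le\sqrt{11/n}\,(2\delta_0)^k$.

For $f$ with values in the same space as $x$, we claim that
$$
\mathbb E_\pi\langle x,f\rangle=\sum_{j=0}^D\langle G_j,\mathbb E\nabla^j\varphi(X)\rangle .
$$
By linearity it suffices to take $\varphi(X)=H(X,\dots,X)$, where $H$ is a symmetric $k$-linear map. The left side is then $k!\langle H,A^x_k\rangle$, and the $j$th term on the right is $k!\langle H,G_j\otimes A_{k-j}\rangle$ for $j\le k$. The claim follows from the recursion.

By the Cauchy–Schwarz inequality, (10) and $j!\le D^j$,
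$$
(\mathbb E_\pi\langle x,f\rangle)^2\le\mathbb E_\pi\|f\|^2\cdot\frac{11}n\sum_{j\ge0}(8D\delta_0^2)^j\le\frac{22}n\,\mathbb E_\pi\|f\|^2, \tag{11}
$$
because $8D\delta_0^2=16e/100<1/2$.

*Step 4: conclusion.* For (b), put $s^2=\mathbb E_\pi\|\widehat\Delta\|_n^2$. By (11), the risk is at least $\epsilon^2-2\epsilon s\sqrt{22/n}+s^2\ge(1-22/n)\epsilon^2$. For (c),
$$
\|\Delta-\widehat P\Delta\|_n^2=\epsilon^2\|u-\widehat Pu\|^2/n\ge\epsilon^2\big(1-2\langle uu^\top/n,\widehat P\rangle\big).
$$
By (11), the inner product has expectation at most $\sqrt{22/400}<1/4$. ∎

### B.2 Proofs of Proposition 1 and Corollary 1

Let $(F,\epsilon)$ satisfy the condition in (2), and put $\gamma_0^2=32D$. Split a timeline of size $64D^2m$ into $D$ independent timelines of size $m'=64Dm$. In each, subtract $m'|I_l|$ from the $l$th count and divide by $\sqrt{2m'|I_l|}$. The resulting vectors $x_1,\dots,x_D$ have mean $\gamma_0\sqrt m\,w_\tau$ and independent coordinates of variance at most one.

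Let $V_k=F(x_1,\dots,x_k,\cdot)$, a tensor of order $D-k$. Reject the null if $\|V_k\|_{\mathrm F}\ge\gamma_0^k/2$ for some $k\ge1$. Under the null $\mathbb E\|V_k\|_{\mathrm F}^2\le1$, so the rejection probability is at most $4\sum_{k\ge1}\gamma_0^{-2k}\le1/4$.

Under an alternative, let $\Gamma_0=\max_{0\le k\le D}\gamma_0^{-k}\|\mathbb EV_k\|_{\mathrm F}$. The term $k=D$ is at least one and the term $k=0$ is at most one. So the maximum is attained at some $k\ge1$. Expanding over the noisy positions, as in Lemma 1,
$$
\mathbb E\|V_k-\mathbb EV_k\|_{\mathrm F}^2\le\sum_{u=1}^k\binom ku\|\mathbb EV_{k-u}\|_{\mathrm F}^2\le(\Gamma_0\gamma_0^k)^2\{(1+\gamma_0^{-2})^k-1\}\le\frac{(\Gamma_0\gamma_0^k)^2}{16}.
$$
By Chebyshev's inequality the test rejects with probability at least $3/4$. This proves the proposition. Corollary 1 is the case $m=100Dd$. ∎

## Appendix C: Proof of Theorem 4

**Part (a).** Here $D=2$ and $\ell\le C\log(eN)$. By Theorem 1, it suffices to show that $\omega(z)\le\ell^C\mathsf a$ for $z=\ell^C/d$, and that $\mathsf{Est}(N)\le\ell^C\mathsf b$. Since $\omega\le1/4$ and $\mathsf a\ge1/d$, when bounding $\omega$ we may assume $z\le1$, and in rows (i) and (ii) that $K\le cd^2$.

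Let $w$ satisfy the constraints defining $\omega(z)$. Let $E_j$ be the sum of the squares of its $2^j$ Haar coefficients at level $j$. Every coefficient in $\Psi$ has square at most $z$, and $\|\Pi_jw\|^2\le2^{j/2}z$ for $j\le j_0$. In particular $E_j\le2^{(j+1)/2}z$ for $j<j_0$.

(i) Choose $2^j\in[4K/c_0,8K/c_0)$. At least half of each piece is covered by cells of width $2^{-j}$ that lie inside it. Hence $\|w\|^2\le2\|\Pi_jw\|^2\le C\sqrt Kz$.

(ii) At most $K$ coefficients at level $j$ are nonzero, and each has square at most $\min(z,2^{-j})$. Thus $E_j\le Kz$, and also
$$
E_j\le(K2^{-j})^{1/3}(2^{(j+1)/2}z)^{2/3}\le C(Kz^2)^{1/3}.
$$
The levels $j\ge j_0$ contribute at most $K/L\le K/d^2\le\mathsf a$. Summing over levels gives the claim. In both (i) and (ii), $\mathsf{Est}(N)\le(1+Kj_0)/N+K/L$, and always $\mathsf{Est}(N)\le1/4$.

(iii) The absolute values of the coefficients at level $j$ sum to at most $2^{-j/2}$. Hence $E_j\le\min(2^{-j/2}\sqrt z,\,2^{(j+1)/2}z)\le Cz^{3/4}$. The levels $j\ge j_0$ contribute at most $2/L$. In $\mathsf{Est}(N)$, level $j$ contributes at most $\min(2^j/N,\,2^{-j/2}N^{-1/2})\le N^{-2/3}$.

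(iv) We have $\|w-\Pi_jw\|^2\le2^{-2j\beta}$, so $\|w\|^2\le2^{j/2}z+2^{-2j\beta}$. Take $2^j\asymp z^{-2/(4\beta+1)}$, which is at most $L$. Similarly $\mathsf{Est}(N)\le2^j/N+2^{-2j\beta}$, and here we take $2^j\asymp N^{1/(2\beta+1)}$.

**Part (b).** By Corollary 1, it suffices to show that $\mathsf{Test}(m)\ge c\,\mathsf a\,d/m$ for all $m\ge d$, even for tests that see the exact event times. We use Ingster's second moment method.

Take integers $1\le g\le s$ and a number $h_0\le1$ with $h_0^2\le s^{1/2}g^{3/2}/d$. Put $h^2=h_0^2d/(4m)$. Divide $[0,1)$ into $s$ blocks of $g$ equal cells. Independently in each block, choose one cell and one sign uniformly, and place on that cell a copy of $\pm h\phi$ rescaled in time. Here $\phi=1$ in rows (i)–(iii) and $\phi(t)=\min(t,1-t)$ in row (iv). The resulting function has $\|w\|^2=h^2\|\phi\|^2/g$.

Let $y=mh^2\|\phi\|^2/(sg)$, so that $y\le\frac14\sqrt{g/s}$. Under the null, the likelihood ratio of the mixture has second moment
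$$
\mathbb Ee^{m\langle w,w'\rangle}=\Big(1+\frac{\cosh y-1}g\Big)^s\le e^{sy^2/g}\le e^{1/16}.
$$
The total variation distance is therefore less than $1/2$, and no test has both errors at most $1/4$. So $\mathsf{Test}(m)\ge c\,(h_0^2/g)\,d/m$, provided $w\in\mathcal W$. Each choice below meets all these conditions and has $h_0^2/g\ge c\,\mathsf a$.

- Row (i): $s=K$, $g=1$ and $h_0^2=\min(1,\sqrt K/d)$.
- Row (ii): $s=\lfloor(K-1)/2\rfloor$. If $s\le\sqrt d$, take $g=s$ and $h_0^2=s^2/d$. Otherwise take $g=\lceil(d^2/s)^{1/3}\rceil$ and $h_0=1$.
- Row (iii): $s=g=\lceil d^{1/4}\rceil$ and $h_0=1/s$.
- Row (iv): $s=\lceil d^{2/(4\beta+1)}\rceil$, $g=1$ and $h_0=s^{-\beta}$.

**Part (c).** For the lower bound, take $\Delta_{ij}=w$ for all $i,j$, where $w$ consists of $s$ signed bumps as above with $g=1$ and $h^2=c\,\mathsf b$. Use $s=K$ in rows (i) and (ii), $s=\lceil N^{1/3}\rceil$ in row (iii), and $s=\lceil N^{1/(2\beta+1)}\rceil$ in row (iv). These networks lie in $\mathcal F(\mathcal W)$. Changing one sign changes the law by a Kullback–Leibler divergence of at most $CNh^2/s\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that any estimator gets a constant fraction of the signs wrong in expectation, for some sign pattern. This gives risk at least $ch^2$.

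For the upper bound, let $a,b$ range over orthonormal bases of the spaces $\mathcal U,\mathcal V$ of Section A.1. Keep only those Haar coefficients of the $\Delta_{a,b}$ whose square exceeds $c_w^2/N$. At most $R^2N\,\mathsf{Est}(N)$ coefficients remain, and the squared approximation error is at most $R^2c_w^2\mathsf{Est}(N)+\xi^2$.

Round these coefficients and the basis vectors to a grid of mesh $(NLR)^{-C}$, and clip the entries of the resulting matrix function to $[-1,\bar\lambda]$. This produces a deterministic finite set $\mathcal N$ with $\log|\mathcal N|\le\ell^C(n+N\,\mathsf{Est}(N))$. Every network in $\mathcal F(\mathcal W)$ is within squared distance $\ell^C\mathsf{Est}(N)+1/N$ of $\mathcal N$.

Choose $A\in\mathcal N$ to minimize
$$
\|A\|_n^2-\frac2N\sum_{i,j}\int A_{ij}(t)\Big(dy_{ij}(t)-\frac dn\,dt\Big).
$$
Up to a term free of $A$, this criterion equals $\|A-\Delta\|_n^2-2Z_A$. Here $Z_A$ is a compensated Poisson integral with jumps at most $C/N$ and variance at most $C\|A-\Delta\|_n^2/N$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-2}$,
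$$
2|Z_A|\le\tfrac12\|A-\Delta\|_n^2+C\log(N|\mathcal N|)/N\qquad\text{for all }A\in\mathcal N .
$$
The minimizer therefore has squared error at most $\ell^C(1/d+\mathsf{Est}(N))$. The bounds on $\mathsf{Est}(N)$ from part (a) complete the proof. ∎
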